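\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ve}{\mathbf{e}}

\title{One Third of a Parse Tree:\\ The Minimax Regret of Parsing from Light Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online dependency parser shows two parses of an $S$-word sentence that differ in at most $k$ arcs, and receives one noisy bit comparing them. For $k=1$, Barsky and Crammer proved a regret bound of $\tilde O(SD\sqrt T)$ over $T$ rounds with $D$ features, using a second parse that need not be a tree. We show that the minimax regret is $\tilde\Theta(S\sqrt{DT/k})$, whether or not the second parse must be a tree. If both parses must be \emph{projective} trees, it becomes
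\[
\tilde\Theta\left(S\sqrt{DT/k}+\bigl(D\max\{S-3k+1,0\}/k\bigr)^{1/3}\,T^{2/3}\right).
\]
These rates hold for sentences fixed in advance and polynomially large $T$, when $k=1$ or $D\ge S$. A projective parser can therefore have $\tilde O(\sqrt T)$ regret if and only if its two trees may differ in more than a third of their arcs. The same threshold holds for adaptively chosen sentences.
\end{abstract}

\section{Introduction}
Consider an annotator who helps to train a dependency parser. Drawing a whole tree is slow, while choosing between two nearly identical trees takes a glance. The parser would thus like to show two similar trees, at least one of which is good. How similar can they be before learning suffers?

Mejer and Crammer~\cite{mc} introduced this protocol under the name \emph{light feedback}. Barsky and Crammer~\cite{bc} analyzed it within their CONQUER framework and obtained $\tilde O(SD\sqrt T)$ regret, with no lower bound. Their second parse gives one word an arbitrary new head, so it may contain a cycle. This is harmless if the annotator is asked only about that word. It matters when the parses are judged as wholes, or through a system that accepts only valid trees.

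In this paper we determine how far their bound can be improved and extended. In their own setting, the factors $S$ and $\sqrt T$ are both necessary. For sentences fixed in advance, $D$ can be lowered to $\sqrt D$ and no further. Requiring the second parse to be a tree leaves the rate unchanged, and allowing $k$ arcs to differ gains a factor of $\sqrt k$.

Projective trees, in which arcs do not cross, behave differently. For $k=1$ every algorithm suffers $\Omega((SD)^{1/3}T^{2/3})$ regret. The exponent $2/3$ persists up to $k=S/3$, and drops to $1/2$ as soon as $k>S/3$. Our upper and lower bounds also agree on how the coefficient of $T^{2/3}$ vanishes at this threshold.

The fraction one third has a combinatorial cause. A word has three natural reference heads: its left neighbor, its right neighbor and the root. A tree needs about $k$ words to put any one of them out of reach of $k$ changes. Two trees can block all three between them only if the sentence has at least $3k$ words.

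\section{Problem Setting}
A sentence has words $1,\dots,S$, where $S\ge3$, and a root at position $0$. A \emph{head map} $m$ assigns each word $j$ a head $m(j)\in\{0,\dots,S\}\setminus\{j\}$, forming the arc $m(j)\to j$. It is a \emph{tree} if it has no cycle. The root may have several children. The \emph{span} of a word consists of the word and its descendants. A tree is \emph{projective} if all spans are intervals. Equivalently, no two arcs cross, meaning that no two arcs have endpoints $\{l,r\}$ and $\{l',r'\}$ with $l<l'<r<r'$~\cite{kmn}. Let $d(m,n)$ be the number of words on which $m$ and $n$ differ.

Fix $1\le k\le S$. We study three games, each with a class $\cY$ of trees. In all of them a \emph{legal pair} $(m,n)$ has $m\in\cY$ and $d(m,n)\le k$. They differ as follows, where $x_+=\max\{x,0\}$ and the last column defines a parameter used in our bounds.
\begin{center}
\begin{tabular}{|l|l|l|c|}\hline
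Game & Class $\cY$ & Second output $n$ & $\tau$\\ \hline\hline
Free & all trees, or projective trees & any head map & $0$\\
Tree & all trees & a tree & $0$\\
Projective & projective trees & a projective tree & $(S-3k+1)_+/k$\\ \hline
\end{tabular}
\end{center}
The setting of~\cite{bc} is the free game on all trees with $k=1$.

On round $t$, every arc $e$ has a feature vector $\phi_t(e)\in\mathbb R^D$ of norm at most $1$. Let $\Phi_t$ be the matrix with these columns. We identify a head map with the vector equal to $1/S$ on its arcs and $0$ elsewhere. Its reward is $r_t(m)=u^\top\Phi_tm$, for an unknown $u$ with $\|u\|\le1$. The learner sees $\Phi_t$, shows a legal pair $(m_t,n_t)$, and receives $y_t\in\{\pm1\}$ with conditional mean $\frac12(r_t(m_t)-r_t(n_t))$. As in~\cite{bc}, it is charged only for its better output:
\[
\Delta_t(m)=\max_{m'\in\cY}r_t(m')-r_t(m),\qquad
R_T=\sum_{t=1}^T\min\{\Delta_t(m_t),\Delta_t(n_t)\}.
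\]
Features are \emph{oblivious} if they are fixed before the game, and \emph{adaptive} if they may depend on earlier rounds. The minimax regret is the infimum over randomized learners of the supremum of $\E R_T$ over $u$ and the features. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(ST)$.

\section{Related Work}
The closest result is the parsing theorem of Barsky and Crammer~\cite{bc}. Reading their $dK$ as the feature dimension, it gives $\tilde O(SD\sqrt T)$ regret. Our work differs in three ways. First, we prove lower bounds. Second, we cover valid second parses and every $k$. Third, their first parse is always greedy, while ours is sometimes chosen to make a comparison legal.

Contextual dueling bandits in which any two items may be compared have regret of order $\sqrt T$~\cite{saha}, even if only the better item is charged~\cite{bsh}. Comparisons restricted to the edges of a graph were studied for sample complexity in~\cite{dgm}. For linear bandits, Jin~\cite{jin} showed that oblivious and adaptive features give polynomially different regret, so we keep the two cases apart.

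Restricted comparisons are a form of partial monitoring. Finite games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$, according to observability conditions~\cite{bartok}. Kirschner, Lattimore and Krause~\cite{klk} develop the linear and contextual theory, including duels on a graph, and~\cite{bqjz} treats general function classes. Upper bounds of order $T^{2/3}$ are known for combinatorial games~\cite{lin}. This theory accounts for the two exponents that we find. It leaves open which applies to a given family of trees, and how the regret depends on $S$ and $k$. We know of no earlier answer to either question.

Our statistical tools are borrowed. Splitting rounds into independent levels is due to Auer~\cite{auer}; see also~\cite{chu}. Measuring an action less precisely when its gap is large appears in~\cite{al,wkj}. The lower bounds combine averaging over coordinates~\cite{abl} with the usual argument for costly information~\cite{cls}. The new ingredients are the combinatorial Lemmas~\ref{lem:third}, \ref{lem:light} and~\ref{lem:block}, and the matching rates that they yield.

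\section{Layered Comparison of Parse Trees}
Algorithm~\ref{alg} keeps $L$ separate least-squares models. Level $\ell$ aims at accuracy $\rho_\ell=2^{-\ell}$ and owns a set $I_\ell$ of past rounds. With $z_s=\frac12\Phi_s(m_s-n_s)$, define on round $t$
\[
A_\ell=I+\sum_{s\in I_\ell}z_sz_s^\top,\qquad
\hat u_\ell=A_\ell^{-1}\sum_{s\in I_\ell}y_sz_s,
\]
\[
\sigma_\ell(x)=\beta\,\|\Phi_tx\|_{A_\ell^{-1}},\qquad
\hat\Delta_\ell(m)=\max_{m'\in\cY}\hat u_\ell^\top\Phi_t(m'-m),
\]
where $\|x\|_B^2=x^\top Bx$. Set $\hat\Delta_0\equiv0$. A pair is shown when the uncertainty about its comparison outweighs the estimated cost of its first tree. All ties are broken in a fixed order.

\begin{algorithm}[h]
\caption{Layered Comparison}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $L,\beta,\gamma$ (set in App.~\ref{app:upper})
\STATE Initialize $I_1=\dots=I_L=\emptyset$
\FOR{$t=1$ to $T$}
\STATE Receive $\Phi_t$
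\FOR{$\ell=1$ to $L$}
\IF{some legal pair has $\gamma\,\sigma_\ell(m-n)^2>\hat\Delta_{\ell-1}(m)+\rho_\ell$}
\STATE Show $(m,n)$, receive $y_t$, add $t$ to $I_\ell$, and end the round
\ENDIF
\ENDFOR
\STATE Show any legal pair $(m,n)$ with $\hat\Delta_L(m)=0$, and ignore the feedback
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Time and Space:}
The algorithm stores $O(LD^2)$ numbers. For general $k$ we make no claim of efficiency. For $k=1$, the proof of Lemma~\ref{lem:gaps} uses only special pairs, and the search may be restricted to them. In the free and tree games, these pairs move one word $j$ to the root. In the projective game with $S\ge6$, they move a word $j$ with no left child to the head $j-1$. In both cases $\sigma_\ell(m-n)$ depends only on the arc $m(j)\to j$. The best $m$ for each such arc is found by one call to a standard parser~\cite{edmonds,eisner} with some arcs forbidden. A round therefore takes polynomial time.

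\section{Regret Analysis}
The analysis expresses the difference between two trees through legal comparisons made at or near them. For unrestricted trees this is easy, because any word can be moved to the root. For projective trees, we first show that any two trees offer a common head for a given word within $\lfloor S/3\rfloor+1$ changes (Lemma~\ref{lem:third}). We then show that words with fewer than $k$ children can be handled together, in $O(S/k)$ groups (Lemma~\ref{lem:light}). Finally, we turn these facts into estimates of all the gaps (Lemma~\ref{lem:gaps}). The lemmas are in App.~\ref{app:lemmas} and the proof of the theorem is in App.~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\bar D=D\ln^3(ST)$ for oblivious features and $\bar D=D^2\ln^3(ST)$ for adaptive features. In each of the three games, Algorithm~\ref{alg} satisfies
\[
\E R_T\le\E\sum_{t=1}^T\Delta_t(m_t)\le C\left(S\sqrt{\bar DT/k}+(\tau\bar D)^{1/3}T^{2/3}\right),
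\]
where $C$ is an absolute constant.
\end{theorem}

\section{Lower Bounds}
Three words suffice to show the obstacle. Give the arc $1\to3$ score $1$, and give each of $2\to1$ and $2\to3$ score $\frac12$. The best projective trees contain either the first arc or both of the others. Break this tie by a small unknown score, of either sign, on $0\to2$. In a tree of the first kind, moving word $2$ to the root creates a crossing. In a tree of the second kind, moving it away from the root creates a cycle. With $k=1$, the learner can thus find the sign only by showing two trees that it knows to be inferior.

In App.~\ref{app:lower} we build a block of $3k$ words that withstands $k$ changes in the same way, and prove the following.

\begin{theorem}\label{thm:lower}
Let $D\ge4$ and $\kappa=\min\{k,\lceil3S/D\rceil\}$. For every learner, each bound below holds for some $u$ and some oblivious features.
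\begin{enumerate}
\item[(a)] In each of the three games, if $T\ge S^2D^2/k$, then $\E R_T\ge10^{-3}S\sqrt{DT/(\kappa k)}$.
\item[(b)] In the projective game, if $T\ge k^2SD^{5/2}$, then $\E R_T\ge10^{-3}(\tau D/\kappa)^{1/3}T^{2/3}$.
\end{enumerate}
\end{theorem}

Since $\kappa\le3$ when $k=1$ or $D\ge S$, the two theorems give our main result.

\begin{corollary}
Let $D\ge4$. If $k=1$ or $D\ge S$, and $T\ge\max\{S^2D^2/k,\,k^2SD^{5/2}\}$, then the minimax regret of each game with oblivious features is
\[
\tilde\Theta\left(S\sqrt{DT/k}+(\tau D)^{1/3}T^{2/3}\right).
\]
For all fixed $S$, $k$ and $D$, with oblivious or adaptive features, the minimax regret of the projective game is $\tilde\Theta(T^{2/3})$ if $3k\le S$ and $\tilde\Theta(\sqrt T)$ if $3k>S$.
\end{corollary}

The convention that the root may have several children is needed for $k=1$. If it must have exactly one, then two trees at distance one share that child. Give $0\to1$ and $0\to2$ the features $\ve_1$ and $\ve_2$, give other arcs zero features, and draw $u$ uniformly from $\{\ve_1,\ve_2\}$. Every answer is then a fair coin, and the expected regret is at least $T/(2S)$.

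\section{Conclusions and Future Work}
We found the minimax regret of parsing from light feedback, up to logarithms. The bound of~\cite{bc} has the right dependence on $S$ and $T$, and it extends to pairs of valid trees. It extends to pairs of projective trees only if they may differ in more than a third of their arcs, at which point the feedback is hardly light.

Three questions remain open. When $k$ is large and $D$ is much smaller than $S$, our bounds differ by up to $\sqrt\kappa$. For adaptive features we have not determined the dependence on $D$. For large $k$ we do not know whether the optimal rate can be reached in polynomial time.

\appendix
\section{Supplementary Material}

\subsection{Lemmas}\label{app:lemmas}
Let $m$ be a projective tree and $j$ a word with span $[a,b]$. A head $i$ is \emph{admissible} for $j$ if giving $j$ the head $i$ yields a projective tree. Such a change is a \emph{move} of $j$. The \emph{left flank} of $j$ is $a-1$. Its \emph{right flank} is $b+1$, or $0$ if $b=S$. A \emph{cover} of $j$ is an arc of $m$ with endpoints $0<l<j<r$. Covers do not cross, so they are nested. We write $\deg_m(j)$ for the number of children of $j$.

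\begin{lemma}\label{lem:moves}
\begin{enumerate}
\item[(i)] Every cover of $j$ has both endpoints outside $[a,b]$. Both flanks are admissible for $j$. So are both endpoints of the innermost cover, and so is the root if there is no cover.
\item[(ii)] If $j$ has a child on its left, then attaching its leftmost child to $m(j)$ is a move, and it increases $a$. The symmetric statement holds on the right.
\item[(iii)] If $j$ has a cover, then some move of another word deletes the innermost cover and creates no cover of $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The only arc between $[a,b]$ and its complement is $m(j)\to j$. No arc inside $[a,b]$ passes over $j$, because the span of each child lies on one side of $j$. This proves the first claim. It also shows that a head $i\notin[a,b]$, which creates no cycle, is admissible unless $i\to j$ crosses an arc with both endpoints outside $[a,b]$.

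Such an arc needs an endpoint strictly between $i$ and $j$, which is impossible for $i=a-1$ and $i=b+1$. For $i=0$ it must be a cover, and there is no cover when $b=S$. If $i$ is an endpoint of the innermost cover, then an arc crossing $i\to j$ either crosses that cover or is a cover inside it. Both are impossible.

(ii) The span of the leftmost child is an initial segment of $[a,b]$. The change removes this segment from the span of $j$ and preserves all other spans.

(iii) Let $x$ be the dependent of the innermost cover. By (i), we can move $x$ to its own right flank if $x>j$, and to its own left flank if $x<j$. The new arc lies on one side of $j$ or starts at the root.
\end{proof}

For $q\ge1$, let $\cH_q(m,j)$ be the set of heads that are admissible for $j$ in some tree reached from $m$ by at most $q-1$ moves of words other than $j$.

\begin{lemma}\label{lem:third}
Let $m,m'$ be projective trees and $j$ a word. If $q>\deg_m(j)$, then $j-1\in\cH_q(m,j)$. If $3q>S$, then $\cH_q(m,j)\cap\cH_q(m',j)\ne\emptyset$.
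\end{lemma}
\begin{proof}
Write $\cH=\cH_q(m,j)$, and let $j^+=j+1$ if $j<S$ and $j^+=0$ otherwise. We apply three separate sequences of moves to $m$.

First, detach the left children of $j$ one at a time, by Lemma~\ref{lem:moves}(ii). If there are at most $q-1$ of them, the left flank becomes $j-1$, so $j-1\in\cH$. This proves the first claim. Otherwise the first $q-1$ moves give $q-1$ distinct left flanks, all in $\cH\cap[a,j-1]$.

Second, do the same on the right. Either $j^+\in\cH$, or $|\cH\cap[j+1,b]|\ge q-1$.

Third, delete the covers from the inside out, by Lemma~\ref{lem:moves}(iii). If there are at most $q-1$ of them, then $0\in\cH$. Otherwise $\cH$ contains the endpoints of the $q$ innermost covers. These are at least $q+1$ positions, all outside $[a,b]$.

In every case $\cH$ contains one position outside $[a,b]$, namely $a-1$. The three regions are disjoint, so
\[
|\cH|\ge1+(q-1)\mathbf 1[j-1\notin\cH]+(q-1)\mathbf 1[j^+\notin\cH]+q\,\mathbf 1[0\notin\cH].
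\]
The same holds for $\cH'=\cH_q(m',j)$. Suppose that $\cH$ and $\cH'$ are disjoint. Then each of $j-1$, $j^+$ and $0$ is missing from at least one of them, and
\[
|\cH|+|\cH'|\ge2+2(q-1)+q=3q.
\]
Word $j$ has only $S$ possible heads, so $3q\le S$.
\end{proof}

Let $\delta_j(i,i')$ denote the vector $n-n'$, where $n$ and $n'$ are head maps that agree outside $j$ and give $j$ the heads $i$ and $i'$.

\begin{lemma}\label{lem:light}
Let $m$ be projective, and let $J$ be a set of words with $\deg_m(j)<k$. Then $\sum_{j\in J}\delta_j(m(j),j-1)$ is a sum of at most $6S/k$ vectors $n-n'$, where $n$ and $n'$ are projective trees and $d(m,n)$, $d(m,n')$, $d(n,n')$ are all at most $k$.
\end{lemma}
\begin{proof}
Give $j\in J$ the size $1+\deg_m(j)\le k$. The sizes add up to at most $2S$. Divide $J$ into two classes by the parity of the depth in $m$. Within each class, start from singletons and merge groups as long as their total size stays at most $k$. At the end each class has at most one group of size at most $k/2$. Hence there are at most $4S/k+2\le6S/k$ groups.

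Fix a group $B$. No word of $B$ is the head of another. Obtain $n$ from $m$ by attaching the children of each $j\in B$ to $m(j)$. The words of $B$ become leaves and keep their heads. All other spans are unchanged, so $n$ is projective.

Obtain $n'$ from $n$ by attaching each $j\in B$ to $j-1$. These arcs cross nothing. Words outside $B$ reach the root as they do in $n$, and from a word of $B$ the heads lead leftward until they leave $B$. Thus $n'$ is a projective tree. Only the words of $B$ and their children were changed, and there are at most $k$ of these. Finally, $n-n'=\sum_{j\in B}\delta_j(m(j),j-1)$.
\end{proof}

\begin{lemma}\label{lem:gaps}
Fix a round of any of the games, with gaps $\Delta$ and an optimal tree $m^\star$. Suppose that a seminorm $\sigma$, a vector $v$ and numbers $\eta,\rho>0$ satisfy
\begin{align}
\sigma(n-n')&\le\eta\sqrt{\Delta(n)+\rho}&&\text{for all legal pairs }(n,n'),\label{eq:a}\\
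|v^\top(n-n')|&\le\sqrt{d(n,n')}\;\sigma(n-n')&&\text{for all head maps }n,n'.\label{eq:b}
\end{align}
Then every $m\in\cY$ satisfies
\[
|v^\top(m-m^\star)|\le36\eta\left(S\sqrt{(\Delta(m)+\rho)/k}+\sqrt\tau\right).
\]
\end{lemma}
\begin{proof}
Put $X=\sqrt{\Delta(m)+\rho}$. By \eqref{eq:a}, the difference of a legal pair whose first tree is $m$ or $m^\star$ has seminorm at most $\eta X$.

\emph{Free and tree games.} Divide the words into at most $2S/k$ groups of at most $k$ words. Let $m^B$ be $m$ with the words of group $B$ attached to the root. The pair $(m,m^B)$ is legal, and $\sum_B(m-m^B)=m-m^0$, where $m^0$ attaches every word to the root. The same holds for $m^\star$. By \eqref{eq:b}, $|v^\top(m-m^\star)|\le(4S/k)\sqrt k\,\eta X$.

\emph{Projective game.} We have $m-m^\star=\sum_j\delta_j(m(j),m^\star(j))$. Let $H$ be the set of words with at least $k$ children in $m$ or in $m^\star$, so that $|H|\le2S/k$. Apply Lemma~\ref{lem:light} to the remaining words, once in $m$ and once in $m^\star$. Their part of $m-m^\star$ is a signed sum of at most $12S/k$ vectors $n-n'$. Each has $d(n,n')\le k$, and $\sigma(n-n')\le2\eta X$ by the triangle inequality. These words contribute at most $24\eta XS/\sqrt k$.

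Now take $j\in H$ and $i\in\cH_q(m,j)$. There is a sequence of moves $m=n_0,\dots,n_p$, with $p\le q-1$, after which $j$ can move from $m(j)$ to $i$. Call the resulting tree $n'$, and let $s=(p+1-k)_+\le(q-k)_+$. Both $n_p$ and $n'$ are within distance $k$ of $n_s$. Also $\Delta(n_s)\le\Delta(m)+2s/S$, since a move changes the reward by at most $2/S$. Therefore
\begin{equation}\label{eq:link}
|v^\top\delta_j(m(j),i)|\le\sigma(n_s-n_p)+\sigma(n_s-n')\le2\eta X+2\eta\sqrt{2(q-k)_+/S}.
\end{equation}
The same holds for $m^\star$. For each $j\in H$ we pick a head $i$ available from both trees, and use
$\delta_j(m(j),m^\star(j))=\delta_j(m(j),i)-\delta_j(m^\star(j),i)$.
The terms $2\eta X$ in \eqref{eq:link} add up to at most $8\eta XS/k$. For the other terms there are two cases.

If $S\ge6k$, take $i=j-1$, with $q=\deg_m(j)+1$ in $m$ and $q=\deg_{m^\star}(j)+1$ in $m^\star$. By Cauchy--Schwarz,
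\[
\sum_{j\in H}\sqrt{\deg_m(j)/S}\le\sqrt{|H|}\le2\sqrt\tau,
\]
because $\tau\ge S/(2k)$. The two trees together contribute at most $8\sqrt2\,\eta\sqrt\tau$.

If $S<6k$, then $|H|\le11$. Take $q=\lfloor S/3\rfloor+1$ and the common head from Lemma~\ref{lem:third}. If $S<3k$, then $(q-k)_+=0$. Otherwise $q-k\le S-3k+1=k\tau\le S\tau/3$. The contribution is at most $44\sqrt{2/3}\,\eta\sqrt\tau\le36\eta\sqrt\tau$.
\end{proof}

\begin{lemma}\label{lem:conf}
Let $\beta=1+\sqrt{2\ln(4S^3LT^2)}$ for oblivious features, and $\beta=1+\sqrt{2\ln(LT)+D\ln(1+T)}$ for adaptive features. With probability at least $1-1/T$, condition \eqref{eq:b} holds on every round and at every level, for $v=\Phi_t^\top(\hat u_\ell-u)$ and $\sigma=\sigma_\ell$.
\end{lemma}
\begin{proof}
Suppose the features are oblivious. Draw independent uniform variables $U_{t,\ell}$, and use $U_{t,\ell}$ to generate $y_t$ if round $t$ ends at level $\ell$. The test at level $\ell$ reads $A_\ell$ and $\hat u_{\ell-1}$, and never reads answers from levels $\ell$ and above. By induction on $\ell$ and then on $t$, the rounds of $I_\ell$ and their pairs are determined by the variables $U_{\cdot,\ell'}$ with $\ell'<\ell$.

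Condition on these variables. The errors $\xi_s=y_s-u^\top z_s$ for $s\in I_\ell$ are then independent and centered, and each lies in an interval of length $2$. For a fixed $x\in\mathbb R^D$,
\[
x^\top(\hat u_\ell-u)=\sum_{s\in I_\ell}(x^\top A_\ell^{-1}z_s)\xi_s-x^\top A_\ell^{-1}u.
\]
The coefficients in the sum have Euclidean norm at most $\|x\|_{A_\ell^{-1}}$, and the last term has absolute value at most $\|x\|_{A_\ell^{-1}}$. By Hoeffding's inequality, for $h\ge1$,
\[
\Pr\left(|x^\top(\hat u_\ell-u)|>\sqrt h\,\beta\|x\|_{A_\ell^{-1}}\right)\le2(4S^3LT^2)^{-h}.
\]
There are at most $S^{3h}$ vectors $n-n'$ with $d(n,n')=h$. Taking $x=\Phi_t(n-n')$ and summing over these vectors and over $h$ gives at most $1/(LT^2)$. A union bound over $t$ and $\ell$ completes this case.

For adaptive features we use the self-normalized bound of~\cite{aps}. It states that for predictable $z_s$ with $\|z_s\|\le1$, conditionally $1$-sub-Gaussian errors and $\|u\|\le1$, with probability at least $1-\delta$,
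\[
\|\hat u_\ell-u\|_{A_\ell}\le1+\sqrt{2\ln(1/\delta)+D\ln(1+T)}
\]
on all rounds up to $T$. Take $\delta=1/(LT)$ at each level and apply Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Let $\rho=S\sqrt{\bar D/(kT)}+(\tau\bar D/T)^{1/3}$. We must prove a bound of $O(T\rho)$. All gaps are at most $2$, so if $\rho\ge1$ any parameters will do. Otherwise, take $\beta$ from Lemma~\ref{lem:conf} and set
\[
L=\lceil\log_2(1/\rho)\rceil,\qquad
\gamma=2^{16}\left(\frac{S^2}{k\rho_L}+\frac{\tau}{\rho_L^2}\right).
\]
The failure of the event in Lemma~\ref{lem:conf} costs at most $2$ in expectation, so assume that it holds.

We claim that on a round that passes levels $1,\dots,\ell$,
\begin{equation}\label{eq:inv}
|\hat\Delta_\ell(m)-\Delta_t(m)|\le\tfrac12\Delta_t(m)+\rho_\ell\qquad\text{for all }m\in\cY.
\end{equation}
For $\ell=0$ this holds since $\Delta_t\le2$ and $\rho_0=1$. Suppose that it holds for $\ell-1$ and that level $\ell$ is passed. Then every legal pair has
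\[
\gamma\sigma_\ell(m-n)^2\le\hat\Delta_{\ell-1}(m)+\rho_\ell\le3(\Delta_t(m)+\rho_\ell).
\]
So Lemma~\ref{lem:gaps} applies with $\eta=\sqrt{3/\gamma}$ and $v=\Phi_t^\top(\hat u_\ell-u)$. Our choice of $\gamma$ gives $36\eta S/\sqrt k\le\sqrt{\rho_\ell}/4$ and $36\eta\sqrt\tau\le\rho_\ell/4$. Hence
\[
|v^\top(m-m^\star)|\le\tfrac12(\Delta_t(m)+\rho_\ell)\qquad\text{for all }m\in\cY.
\]
Now write
\[
\hat\Delta_\ell(m)=\Delta_t(m)-v^\top(m-m^\star)+\max_{m'\in\cY}\left\{v^\top(m'-m^\star)-\Delta_t(m')\right\}.
\]
The maximum lies in $[0,\rho_\ell/2]$, which proves \eqref{eq:inv}.

By \eqref{eq:inv}, a round that passes every level has $\Delta_t(m_t)\le2\rho_L$. A round that ends at level $\ell$ has
\[
\Delta_t(m_t)\le4\left(\hat\Delta_{\ell-1}(m_t)+\rho_\ell\right)\le4\gamma\sigma_\ell(m_t-n_t)^2=16\gamma\beta^2\|z_t\|^2_{A_\ell^{-1}}.
\]
Such a round multiplies $\det A_\ell$ by $1+\|z_t\|^2_{A_\ell^{-1}}$, and $\det A_\ell\le(1+T)^D$ throughout. Since $x\le2\ln(1+x)$ on $[0,1]$, the terms $\|z_t\|^2_{A_\ell^{-1}}$ of one level add up to at most $2D\ln(1+T)$. Therefore
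\[
\sum_t\Delta_t(m_t)\le2T\rho_L+32\gamma\beta^2LD\ln(1+T)=O(T\rho+\gamma\bar D),
\]
where we used $\rho\ge T^{-1/2}$ to bound $L$. Finally, $\rho_L\ge\rho/2$, $S^2\bar D/k\le T\rho^2$ and $\tau\bar D\le T\rho^3$, so $\gamma\bar D=O(T\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first describe the block used in part (b). Let $g\ge k$ and $\lambda=g-k+1$. A \emph{block} with center $c$ consists of the $3g$ words $c-g,\dots,c+2g-1$. Three families of arcs carry a score:
\begin{center}
\begin{tabular}{llll}
\emph{bridges} & $c-1\to c+s$, & $1\le s\le g$, & score $1$;\\
\emph{left spokes} & $c\to c-s$, & $1\le s\le g$, & score $1/2$;\\
\emph{right spokes} & $c\to c+s$, & $g\le s\le2g-1$, & score $1/2$.
\end{tabular}
\end{center}
Let $f(m)$ be the total score of $m$ in the block. Call $m$ \emph{near} if $m(c)\in[c-1,c+g]$, and \emph{far} otherwise.

\begin{lemma}\label{lem:block}
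Every projective tree has $f(m)\le g$. Given disjoint blocks and a choice of near or far for each, some projective tree realizes all the choices and has score $g$ in every block. If $m$ and $n$ are projective, $m$ is near, $n$ is far and $d(m,n)\le k$, then $f(m),f(n)\le g-\lambda/2$.
\end{lemma}
\begin{proof}
A projective tree containing the bridge $c-1\to c+s$ contains no spoke. Indeed, a spoke ending outside $[c-1,c+s]$ crosses the bridge. A spoke ending at $c+s$ gives that word two heads. The spoke $c\to c-1$ leaves a gap at $c$ in the span of $c-1$. Bridges and spokes each have total score $g$, so $f(m)\le g$.

For a near block, attach $c,\dots,c+g$ to $c-1$ and the other words to the root. For a far block, attach $c$ to the root and the other words to $c$. Attach words outside all blocks to the root. This gives the required tree.

For the last claim, note that a tree with a bridge is near, since the arc into $c$ cannot cross the bridge. A tree with both a left and a right spoke is far, since the span of $c$ then contains $[c-1,c+g]$. So $n$ has no bridge, and $m$ has at most $g$ spokes. The two trees differ at $c$, and hence in at most $k-1$ other words. Thus $m$ has at most $k-1$ bridges and $n$ has at most $g+k-1$ spokes. It follows that $f(m)\le\max\{k-1,g/2\}$ and $f(n)\le(g+k-1)/2$. Both are at most $(g+k-1)/2=g-\lambda/2$.
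\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use $G\le S/2$ distinguished words, called \emph{sites}, and give labels to arcs entering the sites.

For (a), let $G=\lfloor(S-1)/2\rfloor\ge S/4$ and take the sites $2,4,\dots,2G$. The arcs into site $j$ from $0$, $j-1$ and $j+1$ receive three different labels. Any choice of one labeled arc per site extends to a projective tree, by attaching all other words to the root. All scores are zero, and we put $\lambda=0$.

For (b), we may assume $S\ge3k$, as otherwise $\tau=0$. Let $g=\min\{2k-1,\lfloor S/3\rfloor\}$ and take $G=\lfloor S/(3g)\rfloor\ge S/(12k)$ disjoint blocks. The sites are their centers, and each arc into a site is labeled near or far. Here $1\le\lambda\le k$ and $\lambda\ge\min\{k,(S-3k+1)/3\}$. Using $S\ge3k$,
\begin{equation}\label{eq:tau}
\frac{\lambda G^2}{S}\ge\frac{\lambda S}{144k^2}\ge\frac{\tau}{144}.
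\end{equation}

\emph{The instance.} Let $P=\lfloor(D-1)/3\rfloor$, so that $D/6\le P\le D/3$. Call a pair (round, site) a \emph{slot}, and list the $TG$ slots round by round. With $N=\lfloor TG/P\rfloor$, assign the first $PN$ slots cyclically to indices $p\in\{1,\dots,P\}$. We have $PN\ge TG/2$ because $T\ge P$. In any round an index has at most $\lceil G/P\rceil\le\lceil3S/D\rceil$ slots.

Take orthonormal vectors $\ve_0$ and $\ve_{p,a}$, one for each index $p$ and label $a$. An arc with label $a$ in a slot of index $p$ has feature $\ve_{p,a}$. Every other arc has feature $\ve_0$ times its score. Draw independent uniform labels $\theta_1,\dots,\theta_P$, and let
\[
u=\tfrac12\ve_0+\epsilon\sum_p\ve_{p,\theta_p}.
\]
We will choose $\epsilon$ with $P\epsilon^2\le1/4$. Then $\|u\|\le1$, all rewards lie in $[0,\frac12]$, and every answer has mean in $[-\frac14,\frac14]$.

A slot of index $p$ is \emph{split} if the two outputs have different labels there, counting the absence of a label as a further value. Let $V_p$ be the number of split slots of index $p$. Let $W_p^a$ be the number of its slots where neither output has label $a$. The optimal tree earns the largest possible score and every bonus $\epsilon$. So both outputs lose $\epsilon/S$ at each slot counted by $W_p^{\theta_p}$. By Lemma~\ref{lem:block}, both lose at least $\lambda/(4S)$ at each split slot. Hence
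\begin{equation}\label{eq:loss}
S\,R_T\ge\epsilon\sum_pW_p^{\theta_p}+\frac\lambda4\sum_pV_p.
\end{equation}
Below, $\E_\theta$ is the expectation for a fixed $\theta$, and $\E$ also averages over $\theta$. Put $\nu=\sum_p\E V_p$. At most $k$ slots are split in a round, so $\nu\le kT$.

\emph{Information.} Let $\theta^{p,a}$ be $\theta$ with $\theta_p$ replaced by $a$. Suppose that a round has $s$ split slots of index $p$, so that $s\le\kappa$. The mean of its answer differs by at most $\epsilon s/S$ between $\theta$ and $\theta^{p,a}$. The Kullback--Leibler divergence between signs with means $\mu,\mu'\in[-\frac14,\frac14]$ is at most $(\mu-\mu')^2/(1-\mu'^2)\le2(\mu-\mu')^2$. By the chain rule, the divergence between the two laws of the whole game is at most $2\kappa\epsilon^2\E_\theta V_p/S^2$. Since $0\le W_p^a\le N$, Pinsker's inequality gives
\[
\E_{\theta^{p,a}}W_p^a\ge\E_\theta W_p^a-\frac{N\epsilon}{S}\sqrt{\kappa\,\E_\theta V_p}.
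\]
Average this over $\theta$ and an independent uniform label $a$. The left side becomes $\E W_p^{\theta_p}$. In (a), two outputs omit one of the three labels, so the average of $W_p^a$ over $a$ is at least $N/3$. In (b), it equals $(N-V_p)/2$.

Suppose now that
\[
\nu\le\nu_0:=\frac{PS^2}{36\kappa\epsilon^2}.
\]
By concavity, the averaged square-root terms add up over $p$ to at most $(N\epsilon/S)\sqrt{\kappa P\nu}\le PN/6$. Thus $\sum_p\E W_p^{\theta_p}$ is at least $PN/6$ in (a), and at least $PN/3-\nu/2$ in (b). In (b) we also have $\epsilon/2\le\lambda/4$. In both parts, \eqref{eq:loss} now shows that
\begin{equation}\label{eq:few}
\nu\le\nu_0\quad\Longrightarrow\quad\E R_T\ge\frac{\epsilon PN}{6S}\ge\frac{\epsilon TG}{12S}.
\end{equation}

\emph{Part (a).} Take $\epsilon=\frac S6\sqrt{P/(\kappa kT)}$. The assumption $T\ge S^2D^2/k$ gives $P\epsilon^2\le1/4$. Also $\nu_0=kT\ge\nu$, so by \eqref{eq:few},
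\[
\E R_T\ge\frac G{72}\sqrt{\frac{PT}{\kappa k}}\ge10^{-3}S\sqrt{\frac{DT}{\kappa k}}.
\]

\emph{Part (b).} Take $\epsilon^3=\lambda PS^2/(12\kappa TG)$. Then $\epsilon^3P^{3/2}\le k^2SP^{5/2}/T\le3^{-5/2}<1/8$, so $P\epsilon^2\le1/4$. If $\nu>\nu_0$, then \eqref{eq:loss} gives $\E R_T\ge\lambda\nu_0/(4S)=\epsilon TG/(12S)$. Otherwise \eqref{eq:few} gives the same bound. By \eqref{eq:tau},
\[
\E R_T\ge\frac1{12}\left(\frac{\lambda G^2P}{12\kappa S}\right)^{1/3}T^{2/3}\ge10^{-3}\left(\frac{\tau D}{\kappa}\right)^{1/3}T^{2/3}.
\]
In each part, some fixed $\theta$ has expected regret at least the average.
\end{proof}

\end{document}
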